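# The Complexity of Multiclass Linear Classification with Noisy Labels via a Weighted Plank Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a $K$-class linear classifier on $\mathbb R^d$ to optimal error under the Gaussian distribution, from labels whose noise cannot be inverted. For Random Classification Noise (RCN), Diakonikolas, Iakovidis, Kane and Zarifis proved a Statistical Query (SQ) lower bound of $d^{\Omega(K)}$, while the best known algorithm took time $d^{\mathrm{poly}(K/\epsilon)}$. We determine the exponent of $d$ up to polylogarithmic factors.

- **Random noise.** In the regime of that lower bound, we give an algorithm with total running time $d^{O(K\log K)}$. The confusion matrix may be unknown and singular. For every fixed $K$, we give a polynomial-time algorithm.
- **Instance-dependent noise.** Suppose that the true class is the most likely label at every point, by a gap, and is reported with probability at least $\alpha\ge1/K$. The optimal exponent is then $\widetilde\Theta(1/\alpha)$. The gap, the accuracy and the number of classes enter it only through logarithms.
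- **Singular matrices and partial labels.** The exponent is $\widetilde\Theta(k)$ for confusion matrices with $k$ small singular values, and $\widetilde\Theta(s)$ for candidate sets of size $s$.

The main tool is a dimension-free, weighted plank theorem. It translates a set of Gaussian measure $1/K$ to a place that is far from all other classes, except for a set of classes of small weight.

## 1 Introduction

This paper settles, up to logarithms in the exponent, the dependence on the dimension in the problem that motivated [DIKZ25]. We describe that problem first and then a more general one.

**Motivation: Multiclass Linear Classification with Random Noise.** A multiclass linear classifier (MLC) has the form $f(x)=\operatorname{argmax}_{i\in[K]}(w_i\cdot x+b_i)$, with ties going to the smallest index. Under RCN, a point of class $i$ receives label $j$ with probability $H_{ij}$, where $H_{ii}\ge H_{ij}+\gamma$ for $j\ne i$. Polynomially many examples identify $f$. Efficient methods, however, invert $H$ and pay for its smallest singular value, which may be zero.

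For Gaussian inputs, [DIKZ25] showed that SQ algorithms need complexity $d^{\Omega(K)}$ to reach error $\mathrm{OPT}+\epsilon$, with $\gamma,\epsilon=1/\mathrm{poly}(K)$. The best upper bound for that error was $d^{\mathrm{poly}(K/\epsilon)}$. Their faster algorithm has error $O(\mathrm{OPT})+\epsilon$, which gives no information once the noise rate exceeds a small constant.

> *Can error $\mathrm{OPT}+\epsilon$ be achieved in time close to $d^{K}$?*

**Broader View: Ambiguous Labels.** The hard instance of [DIKZ25] is extreme. Its confusion matrix has rank three, and a label is correct with probability $2/K$. It says little about a thousand classes with labels that are correct a third of the time, or about a matrix with one zero singular value.

> *Which property of the noise controls the exponent of $d$?*

We answer the first question positively. For the second, we bound the exponent by the number of classes that can hide behind a single label distribution.

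### 1.1 Our Results

One model covers both noisy and partial labels.

**Definition 1.1 (Labels with a Gap).** Let $f$ be an MLC. An example consists of $x\sim\mathcal N(0,I_d)$ and a vector $y\in[0,1]^K$. Write $\eta(x)=\mathbf E[y\mid x]$. The labels have *gap* $\gamma>0$ if
$$\eta_{f(x)}(x)\ge\eta_j(x)+\gamma\qquad\text{for all }x\text{ and all }j\ne f(x).$$
The noise is *score-dependent* if $\eta(x)$ is a function of $(w_i\cdot x)_{i\in[K]}$. It is *class-conditional* if $\eta(x)$ is row $f(x)$ of a matrix $H$. To *learn to error* $\epsilon$ is to output, with probability at least $2/3$, a hypothesis $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$.

A single label is encoded as a standard basis vector, and learning to error $\epsilon$ then gives 0-1 error at most $\mathrm{OPT}+\epsilon$. A partial label is a candidate set containing $f(x)$, encoded by its indicator vector.

**Definition 1.2 (Ambiguity).** The labels have *ambiguity at most $\Lambda\ge1$ at resolution $\lambda$* if, for every $a\in\mathbb R^K$,
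$$\sum_{i=1}^K\ \sup\big\{\mu(f=i):\ \|\mathbf E_\mu\eta-a\|_\infty\le\lambda\big\}\le\Lambda .$$
Here $\mu$ ranges over probability measures on $\mathbb R^d$, and an empty supremum is zero.

#### 1.1.1 Learning with Bounded Ambiguity

**Theorem 1.3 (Main Theorem).** Suppose that the labels have gap $\gamma$ and ambiguity at most $\Lambda$ at resolution $\lambda\le\gamma$. Put $L=\ln(100K/\lambda)$. For some
$$m=O\Big(\min\{KL,\ \Lambda L^{3/2}+L^3\}+\log(1/\epsilon)\Big),$$
an algorithm that is given $K,\Lambda,\lambda,\epsilon$ learns $f$ to error $\epsilon$ with sample size and running time

- (a) $d^{O(m)}\,(K/(\epsilon\lambda))^{O(K)}$, if the noise is score-dependent;
- (b) $d^{O(m)}\,2^{\mathrm{poly}(K/(\epsilon\lambda))}$, for arbitrary instance-dependent noise.

The choice $\Lambda=K$, $\lambda=\gamma$ is always valid. For RCN with $\gamma,\epsilon\ge1/\mathrm{poly}(K)$, the total time is therefore $d^{O(K\log K)}$.

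#### 1.1.2 Concrete Noise Models

Table 1 follows from Theorem 1.3, Lemma 4.1 and Theorem 1.5.

| Noise model | Exponent of $d$: algorithm | Exponent of $d$: SQ lower bound |
|---|---|---|
| RCN with $\gamma,\epsilon\ge1/\mathrm{poly}(K)$ | $O(K\log K)$ | $\Omega(K)$ [DIKZ25] |
| Label correct with probability $\ge\alpha\ge1/K$ | $\widetilde O(1/\alpha)$ | $\Omega(1/\alpha)$ |
| Single labels with gap $\gamma$ | $\widetilde O(\min\{K,1/\gamma\})$ | $\Omega(\min\{K,1/\gamma\})$ |
| RCN, at most $k$ singular values below $\varsigma\le1/K$ | $\widetilde O(k+1)$ | $\Omega(k)$ |
| Candidate sets of size at most $s$ | $\widetilde O(s)$ | $\Omega(s)$ |

*Table 1. Here $k,s<K$, and $\widetilde O$ hides powers of $\log(K/(\gamma\epsilon))$ and $\log(1/\varsigma)$. The previous exponent for RCN with error $\mathrm{OPT}+\epsilon$ was $\mathrm{poly}(K/\epsilon)$.*

For instance-dependent noise, SQ algorithms need the $\log(1/\epsilon)$ term even when $K=2$ [DKKTZ22]. For class-conditional noise, we can make the exponent depend on $K$ alone.

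**Theorem 1.4 (Polynomial Time for Fixed $K$).** Under class-conditional noise with gap $\gamma$ and unknown $H$, an MLC can be learned to error $\epsilon$ in time $d^{O(K^2\log^2K)}(K/(\epsilon\gamma))^{\mathrm{poly}(K)}$.

**Theorem 1.5 (SQ Lower Bound).** Let $d$ be sufficiently large and let $12\le n\le\min\{K,d^{1/3}\}$. In each of the following class-conditional models, an SQ algorithm that learns MLCs to error $1/2$ needs $2^{\Omega(\sqrt d)}$ queries or a query of tolerance $d^{-\Omega(n)}$.

1. RCN for a known matrix with gap at least $1/(2n)$ and diagonal entries at least $1/n$. At most $n/4$ of its singular values are zero, and the others are at least $1/n$.
2. Partial labels with candidate sets of size $n-1$ and gap at least $2/(3n)$.

The lower bound uses the sector construction of [DIKZ25]. Its new feature is a gap of order $1/n$ in place of $1/n^3$.

Our bounds match only up to logarithmic factors in the exponent of $d$, and the lower bounds are for SQ algorithms. We do not claim that the dimension-free factors are optimal.

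### 1.2 Overview of Techniques

**Prior Techniques and Obstacles.** We use the iterative subspace approximation framework of [DIKZ25]: condition on the directions found so far, and look for a nonzero low-degree moment in a new direction. The difficulty is to prove that such a moment exists.

The structural result of [DIKZ25] needs the noise rate to be small. Arguments based on surface area must resolve cells of width $1/K$, which takes Hermite degree about $K^2$. Algebraic arguments must handle $\binom K2$ hyperplanes and meet the same barrier.

**Moving to Where a Class Is Wide.** Moments of degree $m$ resolve features of width about $1/\sqrt m$. They do so not only near the origin, but at every location within distance about $\sqrt m$.

Kadets' plank theorem [Kad05] says that if $K$ convex sets cover a ball of radius $R$, then one of them has inradius at least $R/K$. Taking $R\approx\sqrt K$ suggests that degree about $K$ suffices to see inside one class. A small ball has negligible measure in high dimension, however, so we need a version that moves a large set. We also need weights, in order to replace $K$ by $\Lambda$.

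**Theorem 1.6 (Weighted Plank Theorem).** Let $\ell_1,\dots,\ell_K$ be affine functions on a Euclidean space, with distinct gradients $w_1,\dots,w_K$. Let $q$ be a probability vector on $[K]$ and let $\theta\in(0,1]$. There are vectors $u_i$ with $\|u_i\|\le1$ and sets $J_i\subseteq[K]\setminus\{i\}$ with $q(J_i)\le49\theta$ that have the following property. For every $R>0$, the space has a Borel partition $E_1,\dots,E_K$ such that
$$(\ell_i-\ell_j)(x+Ru_i)\ge\tfrac14R\theta\,\|w_i-w_j\|\qquad\text{for all }x\in E_i,\ j\notin J_i .$$

Suppose that all low-degree moments are tiny. Then all test distributions at this distance and resolution have nearly the same average label $a$. Definition 1.2 bounds their class probabilities by weights of total mass $\Lambda$. Theorem 1.6, applied with these weights, produces a test distribution concentrated in one class. That class must be the largest coordinate of $a$. Repeating the argument outside this class produces a second largest coordinate, which is a contradiction.

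**From Moments to Directions.** The moments we find may be as small as $2^{-\Theta(m)}$. For score-dependent noise, a volume argument keeps the number of rounds at most $2K$ despite estimation errors. General noise can create much larger moments in irrelevant directions. There we use random tensor contractions and select a hypothesis on fresh data.

### 1.3 Prior Work

Binary RCN is handled by the SQ simulation of Kearns [Kea98]. Multiclass loss correction [PRMNQ17] requires an invertible confusion matrix, and the SQ simulation for coarse labels in [FKKT21] requires an analogous condition. Without distributional assumptions, RCN is SQ-hard already for three classes [DMRT25]. For $K=2$ and Gaussian inputs, [DKKTZ22] obtained the exponent $\Theta(\log(1/\epsilon))$ under Massart noise. Their polynomial approximation of a shifted Gaussian is a precursor of Lemma 2.5.

Recent agnostic learners for MLCs run in fully polynomial time [DIM26, DKM26], but their error bounds exceed OPT by at least a constant factor. For Boolean functions of $k$ halfspaces, [DIKM26] achieves error $(1+c)\mathrm{OPT}+\epsilon$ with exponent $\mathrm{poly}(k/c)$. This exponent is polynomial in $1/\epsilon$ when optimal error is required. The general results of [DIKZ25, DIKR25, DLB25] describe the complexity of multi-index models through the degree of a first nonzero conditional moment. Our structural results bound that degree for noisy MLCs.

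Theorem 1.6 is in the line of Bang [Ban51], Kadets [Kad05], and Akopyan and Karasev [AK12]. Its proof uses a variant of the distance to a measure [CCM11]. Localization by Gaussian reweighting appears in [DKS18]. The use of rare, favorable random linear forms in Section 3 follows [BKS15]. Section 4.2 uses Newman's rational functions [New64] in the manner of [BRS95].

### 1.4 Notation and Preliminaries

We assume $d,K\ge2$ and count real arithmetic operations. The letter $C$ denotes sufficiently large absolute constants. For a subspace $V$, the orthogonal projection is $\Pi_V$. We write $\mathcal N$ for the standard Gaussian measure on the space under discussion.

For $g\in L^2(\mathcal N)$, the degree-$t$ Hermite part is $g^{[t]}$, and $\|g\|$ is the $L^2$ norm. The Hermite tensor $\mathrm{He}_t$ is normalized so that $\|\mathbf E[g\,\mathrm{He}_t]\|_F=\|g^{[t]}\|$. Then $\mathbf E\|\mathrm{He}_t\|_F^2\le d^t$. For $s\ge0$ we use the bounds
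$$\Pr[\mathcal N(0,1)\ge s]\le e^{-s^2/2},\qquad\Pr[\chi_k^2>2k+3s]\le e^{-s}.$$

### 1.5 Organization

Section 2 proves the structural result, Theorem 1.3(a) and Theorem 1.6. Section 3 proves Theorem 1.3(b). Section 4 treats concrete noise models and proves Theorem 1.4. Section 5 proves the lower bound.

## 2 Learning Multiclass Linear Classifiers with Score-Dependent Noise

Let $W=\mathrm{span}(w_1,\dots,w_K)$. We assume $\Lambda\le K$ and $\epsilon\le\lambda/100$, and aim for error $O(\epsilon)$. Shrinking $\epsilon$ by a factor $O(1/\lambda)$ does not change the bounds of Theorem 1.3.

**Definition 2.1 (Windows).** Fix $\rho\in(0,1/10]$ and a subspace $V$ of dimension $k$. Put $\Sigma=\rho^2\Pi_V+\Pi_{V^\perp}$. A *random center* is $v\sim\mathcal N(0,(1-\rho^2)\Pi_V)$. Its *window* is $\mathcal N(v,\Sigma)$, and $\omega_v$ is the density of the window with respect to $\mathcal N$. The window is *pure* if it gives probability at least $1-2\epsilon$ to one class of $f$. The subspace $V$ is *sufficient* if a random window is pure with probability at least $1-2\epsilon$.

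The moments of a window are the tensors
$$T_{v,j,t}=\mathbf E\big[\omega_v(x)\,y_j\,\mathrm{He}_t(\Sigma^{-1/2}(x-v))\big],$$
which have Frobenius norm at most one. Completing the square gives $\max\omega_v=\rho^{-k}\exp(\|v\|^2/(2-2\rho^2))$. With probability at least $1-(\epsilon/K)^{10}$, this is at most $B_k=(e/\rho)^k(K/\epsilon)^{15}$, and we then call $v$ *moderate*. For a moderate center, the empirical tensor from $N$ examples satisfies
$$\mathbf E\|\widehat T_{v,j,t}-T_{v,j,t}\|_F^2\le B_kd^t/N.\tag{1}$$

The next two definitions are used only in the analysis.

**Definition 2.2 (Fibers).** Let $U\subseteq V^\perp$ be spanned by the left singular vectors of $\Pi_{V^\perp}\Pi_W$ with singular value above $\rho$. Thus $\dim U\le K$. Write a point of the window as $v+z+\mathbf e$, where $z$ is standard Gaussian on $U$ and $\mathbf e\sim\mathcal N(0,\rho^2\Pi_V+\Pi_{(V+U)^\perp})$ is independent of $z$. Define
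$$f_v(z)=f(v+z),\qquad\eta_v(z)=\mathbf E_{\mathbf e}\,\eta(v+z+\mathbf e).$$

For unit $w\in W$, we have $\|\Pi_{(V+U)^\perp}w\|\le\rho$ and hence $\mathbf E(w\cdot\mathbf e)^2\le2\rho^2$. The restriction of $T_{v,j,t}$ to $U$ has Frobenius norm $\|\eta_{v,j}^{[t]}\|$.

**Definition 2.3 (Detectability).** The labels are *$(\rho,\kappa_1,\dots,\kappa_m)$-detectable* if the following holds for every subspace $V$, with probability at least $1-\epsilon$ over a random center. Either the window is pure, or $\|\eta_{v,j}^{[t]}\|\ge\kappa_t$ for some $j\in[K]$ and $t\in[m]$.

If $V$ is not sufficient, the second alternative therefore has probability at least $\epsilon$. Put $\kappa=\min_t\kappa_t/(2\sqrt K)$.

> **Algorithm 1: Learning with score-dependent noise**
> 1. Set $V=\{0\}$.
> 2. While $\dim V<2K$ and Algorithm 2 returns a vector, add that vector to $V$.
> 3. Draw $N$ fresh examples $(x^{(s)},y^{(s)})$ and one standard Gaussian vector $g_0\in V$. Put $v(x)=(1-\rho^2)\Pi_Vx+\rho\sqrt{1-\rho^2}\,g_0$.
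> 4. Return $h_V(x)=\operatorname{argmax}_j\sum_s\omega_{v(x)}(x^{(s)})\,y_j^{(s)}$.

> **Algorithm 2: Finding a direction**
> 1. Draw $\lceil\ln(200K)/\epsilon\rceil$ random centers and $N$ fresh examples.
> 2. For each center $v$, each $j\in[K]$ and each $t\in[m]$, form $\widehat T_{v,j,t}$ as a $d\times d^{t-1}$ matrix.
> 3. If some $\Pi_{V^\perp}\widehat T_{v,j,t}$ has operator norm at least $\kappa$, return its top left singular vector.

### 2.1 Structural Result for Ambiguous Labels

The following result does not require the noise to be score-dependent.

**Proposition 2.4 (Structural Result).** Under the hypotheses of Theorem 1.3, the labels are detectable with $m$ as stated there and
$$\rho=(\epsilon/K)^C,\qquad\kappa_t=\frac{\lambda}{100Km\,c_t},\qquad c_t=\min\{m^{t/2},2^m\}.$$

Fix $R\ge1$ and $\sigma_0\in(0,1]$. A *probe* $(\xi,A,\sigma)$ is the law on $U$ of
$$\xi+\sqrt{1-\sigma^2}\,X+\sigma Z .$$
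Here $\|\xi\|\le R$, $\sigma\in[\sigma_0,1]$ and $\mathcal N(A)\ge1/(4K)$. The vector $X$ is standard Gaussian conditioned on $A$, and $Z$ is an independent standard Gaussian. A probe has density at most $4K$ with respect to $\mathcal N(\xi,I)$. The standard Gaussian is itself a probe.

We first show that low-degree moments control all probes.

**Lemma 2.5.** Let $m\ge400R^2$ be even and let $g:U\to[0,1]$. Every probe $\nu$ satisfies
$$|\mathbf E_\nu g-\mathbf E_{\mathcal N}g|\le2\sqrt K\Big(e^{-\sigma_0^2m/4}+2^{-m}+\sum_{t=1}^mc_t\|g^{[t]}\|\Big).$$

*Proof.* Subtract the Gaussian mean, so that $g^{[0]}=0$ and $|g|\le1$. Put $g_\xi=g(\xi+\cdot)$ and $\psi=\mathbf 1_A/\mathcal N(A)$. Then $\|g_\xi\|\le1$ and $\|\psi\|\le2\sqrt K$. The Hermite expansion of the Gaussian noise operator gives
$$|\mathbf E_\nu g|=\Big|\sum_s(1-\sigma^2)^{s/2}\langle\psi^{[s]},g_\xi^{[s]}\rangle\Big|\le2\sqrt K\Big(e^{-\sigma_0^2m/4}+\|g_\xi^{[\le m/2]}\|\Big).$$

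By Taylor's formula, $g^{[t]}(\xi+\cdot)=\sum_{k\le t}(\xi\cdot\nabla)^kg^{[t]}/k!$. The $k$-th term has pure Hermite degree $t-k$. A unit directional derivative has norm at most $\sqrt s$ on Hermite degree $s$, so this term has squared norm at most
$$\binom tk\frac{R^{2k}}{k!}\,\|g^{[t]}\|^2 .$$
For $t\le m$, these coefficients sum to at most $\min\{(1+R^2)^t,\,2^te^{R^2}\}\le c_t^2$.

For $t>m$, only terms with $k\ge t/2$ have degree at most $m/2$. For these terms, $R^{2k}/k!\le(eR^2/k)^k\le64^{-k}\le8^{-t}$. Their coefficients therefore sum to at most $4^{-t}$.

The map $g\mapsto g_\xi^{[\le m/2]}$ is continuous on $L^2(\mathcal N)$, since each of its coefficients is an inner product with a polynomial times $e^{\xi\cdot x}$. We may thus sum over $t$ to get
$$\|g_\xi^{[\le m/2]}\|\le\sum_{t=1}^mc_t\|g^{[t]}\|+\sum_{t>m}2^{-t}.\qquad\blacksquare$$

Next we show that, for most centers, the residual $\mathbf e$ rarely changes the class.

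**Lemma 2.6.** Let $\zeta\in(0,1)$ and $\rho\le(\epsilon\zeta\sigma_0/(KR))^C$. With probability at least $1-\epsilon$ over $v$, every probe $\nu$ satisfies
$$\Pr_{z\sim\nu,\,\mathbf e}[f(v+z+\mathbf e)\ne f_v(z)]\le\zeta .$$

*Proof.* Consider two classes with different weight vectors. Scale the difference $\ell$ of their scores so that its gradient $w\in W$ is a unit vector. Their comparison can change only if $|\ell(v+z)|\le|w\cdot\mathbf e|$.

Suppose that $\|\Pi_Uw\|\ge\sqrt\rho$. Given $X$, the value $\ell(v+z)$ is Gaussian with standard deviation at least $\sigma_0\sqrt\rho$. The comparison changes with probability at most $\mathbf E|w\cdot\mathbf e|/(\sigma_0\sqrt\rho)\le\sqrt{2\rho}/\sigma_0$.

Suppose instead that $\|\Pi_Uw\|<\sqrt\rho$. Then $\ell(v)$ has variance at least $(1-\rho^2)(1-\rho-\rho^2)\ge1/2$. With probability at least $1-\epsilon$, all pairs of this kind have $|\ell(v)|\ge\epsilon/K^2$. Every probe has $\mathbf E|w\cdot z|\le\sqrt\rho(R+4K)$. By Markov's inequality, the comparison then changes with probability at most
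$$(K^2/\epsilon)\big(\sqrt\rho(R+4K)+\sqrt2\rho\big).$$
A union bound over pairs finishes the proof. ∎

*Proof of Proposition 2.4.* There are two choices of parameters:

- (A) $\sigma=\sigma_0=K^{-1/2}$ and $\theta=1/(50K)$;
- (B) $\sigma^2=\min\{\sqrt L/\Lambda,\ 1/(36L)\}$, $\sigma_0=\sigma/(8\sqrt L)$ and $\theta=1/(1000\Lambda)$.

In either case, put
$$R_0=16\sigma\sqrt L/\theta,\qquad R=2R_0+\sqrt{2\ln(K/\epsilon)}+3\sqrt L .$$
Let $m$ be the least even integer that is at least $\max\{400R^2,4L/\sigma_0^2\}$. Choice (A) gives $m=O(KL+\log(1/\epsilon))$. Choice (B) gives $m=O(\Lambda L^{3/2}+L^3+\log(1/\epsilon))$. We use the smaller one.

Fix a center for which Lemma 2.6 holds with $\zeta=\epsilon$. Suppose that its window is not pure and that $\|\eta_{v,j}^{[t]}\|<\kappa_t$ for all $j$ and $t$. We derive a contradiction. With $a=\mathbf E_{\mathcal N}\eta_v$, Lemma 2.5 gives
$$\|\mathbf E_\nu\eta_v-a\|_\infty\le\lambda/10\qquad\text{for every probe }\nu.\tag{2}$$
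For a probe $\nu$, let $\mu_\nu$ be the law of $v+z+\mathbf e$ with $z\sim\nu$. Then $\mathbf E_{\mu_\nu}\eta=\mathbf E_\nu\eta_v$.

Among classes with the same gradient on $U$, keep only the one that wins the comparison between them. Call the remaining classes *active*. For active $i\ne j$, let $\delta_{ij}(z)$ be the score of $i$ minus the score of $j$ at $v+z$, scaled to have a unit gradient $n_{ij}\in U$.

**Claim 2.7.** For every $\xi_0\in U$ with $\|\xi_0\|\le R-R_0$, some probe with $\|\xi-\xi_0\|\le R_0$ gives probability at least $1-\lambda/100$ to one class of $f_v$.

*Proof under (A).* Apply Theorem 1.6 to the active classes, with uniform weights and radius $R_0$. Since $49\theta<1/K$, every $J_i$ is empty. For some $i$, the set $A=\{x:\xi_0+\sqrt{1-\sigma^2}x\in E_i\}$ has measure at least $1/K$.

Put $\xi=\xi_0+R_0u_i$. For $x\in A$, every $\delta_{ij}(\xi+\sqrt{1-\sigma^2}x)$ is at least $4\sigma\sqrt L$. The probe $(\xi,A,\sigma)$ therefore leaves class $i$ with probability at most $Ke^{-8L}\le\lambda/100$.

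*Proof under (B).* By (2) and Definition 1.2, there is a probability vector $q$ on the active classes such that
$$\mu_\nu(f=j)\le\Lambda q_j\qquad\text{for every probe }\nu\text{ and every active }j.$$
Apply Theorem 1.6 with these weights and radius $R_0$.

The set $G=\{x:|n_{ij}\cdot x|\le3\sqrt L\text{ for all }i\ne j\}$ has measure at least $1/2$. For some $i$, the set $A=\{x\in G:\xi_0+x\in E_i\}$ therefore has measure at least $1/(2K)$. Put $\xi=\xi_0+R_0u_i$ and let $\nu=(\xi,A,\sigma)$. For $x\in G$,
$$\big|\delta_{ij}(\xi+\sqrt{1-\sigma^2}x)-\delta_{ij}(\xi+x)\big|\le3\sigma^2\sqrt L\le\sigma/2.\tag{3}$$

For $j\notin J_i\cup\{i\}$ and $x\in A$, we have $\delta_{ij}(\xi+x)\ge4\sigma\sqrt L$. These classes have total $\nu$-probability at most $Ke^{-9L/2}\le0.01$. The classes in $J_i$ have total $\nu$-probability at most $49\theta\Lambda+\epsilon\le0.059$. Hence $\nu(f_v\ne i)\le0.069$.

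We now improve this constant. Let
$$A'=\{x\in A:\delta_{ij}(\xi+x)\ge\sigma/2\text{ for all }j\ne i\}.$$
By (3), when $X\in A\setminus A'$ the probe leaves class $i$ with probability at least $\Pr[\mathcal N(0,1)>1]>0.15$. It follows that $\mathcal N(A')\ge\mathcal N(A)/2\ge1/(4K)$.

Thus $(\xi,A',\sigma_0)$ is a probe. For $x\in A'$ and $j\ne i$,
$$\delta_{ij}\Big(\xi+\sqrt{1-\sigma_0^2}\,x\Big)\ge4\sigma_0\sqrt L-3\sigma_0^2\sqrt L\ge3\sigma_0\sqrt L .$$
This probe leaves class $i$ with probability at most $Ke^{-9L/2}\le\lambda/100$. The claim follows.

We return to the proposition. Apply the claim at $\xi_0=0$ to obtain a probe $\nu$ and a class $i$. Since the window is not pure, Lemma 2.6 gives $\mathcal N(f_v=i)<1-\epsilon$. So some $j$ has $\mathcal N(\delta_{ij}\le0)>\epsilon/K$, which implies $\delta_{ij}(0)\le\sqrt{2\ln(K/\epsilon)}$.

Apply the claim again at $\xi_0=-(R-R_0)n_{ij}$ to obtain $\nu'$ and $i'$. The shift $\xi'$ of $\nu'$ satisfies $\delta_{ij}(\xi')\le-3\sqrt L$. Hence $\nu'(f_v=i)\le4Ke^{-9L/2}<1/2$, and so $i'\ne i$.

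We have $\mu_\nu(f=i)\ge1-\lambda/50$. The gap condition and (2) give
$$a_i-a_{i'}\ge\gamma-\lambda/25-\lambda/5>0 .$$
The same argument for $\nu'$ gives $a_{i'}-a_i>0$, a contradiction. ∎

### 2.2 Finding the Relevant Directions

**Lemma 2.8.** Suppose that $V$ is sufficient, $\dim V=k$, $\gamma\ge100\epsilon$ and $N\ge16KB_k/(\gamma^2\epsilon)$. With probability at least $0.99$, the hypothesis $h_V$ has error at most $600\epsilon$.

*Proof.* For independent Gaussian $x$ and $g_0$, the pair $(v(x),x)$ is distributed as a random center together with a point of its window. In a pure window with dominant class $i$, the mean of $y_i-y_j$ is at least $\gamma-4\epsilon>\gamma/2$ for every $j\ne i$. A mistake thus requires one of four events.

- The window is not pure. This has probability at most $2\epsilon$.
- The window is pure but $f(x)$ is not its dominant class. This has probability at most $2\epsilon$.
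- The center is not moderate. This has probability at most $\epsilon$.
- The center is moderate, but some estimated label mean is off by more than $\gamma/4$. By Chebyshev's inequality, this has probability at most $16KB_k/(N\gamma^2)\le\epsilon$.

The expected error is at most $6\epsilon$, and Markov's inequality applies. ∎

**Proposition 2.9.** Suppose that the noise is score-dependent, the gap is at least $100\epsilon$, and the labels are $(\rho,\kappa_1,\dots,\kappa_m)$-detectable. For a suitable $N=d^m(Km/(\epsilon\kappa))^{O(1)}\rho^{-O(K)}$, Algorithm 1 has error at most $600\epsilon$ with probability at least $0.9$.

*Proof.* Put $\beta=\kappa^2\rho^2/(8K)$. There are at most $2K$ calls to Algorithm 2. By (1) and a union bound, the following hold with probability at least $0.97$:

- every center drawn is moderate;
- every tensor is estimated to Frobenius error at most $\beta$;
- whenever $V$ is not sufficient, some center drawn satisfies the second alternative of Definition 2.3.

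For such a center, the restriction of the corresponding tensor to $U$ is a matrix of rank at most $K$ and Frobenius norm at least $\kappa_t$. Its operator norm is at least $2\kappa$, so Algorithm 2 returns a vector. It remains to show that $\dim V$ never reaches $2K$.

Suppose that a round uses the estimate $\widehat T$ of $T$. Let $r$ be the top right singular vector of $\Pi_{V^\perp}\widehat T$, and put
$$p=\Sigma^{-1/2}Tr,\qquad\widehat p=\Sigma^{-1/2}\widehat Tr .$$
The function $z\mapsto\eta(v+\Sigma^{1/2}z)$ depends only on the projection of $z$ onto $\Sigma^{1/2}W$. The columns of $T$ lie in that subspace, so $p\in W$. Moreover,
$$\|\widehat p-p\|\le\beta/\rho,\qquad\|\widehat p\|\le2/\rho,\qquad\|\Pi_{V^\perp}\widehat p\|\ge\kappa .$$
The new subspace is $V+\mathrm{span}(\widehat p)$.

If $2K$ vectors were added, consider the matrix whose columns are the corresponding $\widehat p$. By Gram–Schmidt, the product of its singular values is at least $\kappa^{2K}$. Its top $K$ singular values are at most $2\sqrt{2K}/\rho$. Since $\dim W\le K$, the other $K$ are at most $\sqrt{2K}\beta/\rho$. The product is therefore at most $(4K\beta/\rho^2)^K<\kappa^{2K}$, a contradiction.

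So the loop ends with a sufficient subspace, and Lemma 2.8 applies. ∎

### 2.3 Proof of Theorem 1.3(a)

Proposition 2.4 gives detectability with $\rho=(\epsilon/K)^C$ and $1/\kappa\le2^m\,\mathrm{poly}(K/\epsilon)$. Proposition 2.9 then uses $N=d^{O(m)}(K/\epsilon)^{O(K)}$ examples per round. All computations take time polynomial in $N$. Rescaling $\epsilon$ gives the theorem. ∎

### 2.4 Proof of Theorem 1.6

For a point $w$, define
$$r(w)=\min\Big\{\sum_kp_k\|w-w_k\|:\ 0\le p\le q,\ \sum_kp_k=\theta\Big\}.$$
Let $p^{(i)}$ attain the minimum at $w_i$. Set
$$\tau_i=\sum_kq_k\|w_i-w_k\|-r(w_i),\qquad u_i=\sum_{k\ne i}\Big(q_k-\tfrac12p_k^{(i)}\Big)\frac{w_i-w_k}{\|w_i-w_k\|}.$$
Then $\|u_i\|\le1$. Define
$$\Delta_{ij}=\tau_j-\tau_i-u_i\cdot(w_j-w_i),\qquad J_i=\{j\ne i:\Delta_{ij}<\tfrac14\theta\|w_i-w_j\|\}.$$

Let $E_i$ be the set on which $i$ is the smallest maximizer of $\ell_i(x)+R\tau_i$. For $x\in E_i$,
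$$(\ell_i-\ell_j)(x+Ru_i)\ge R(\tau_j-\tau_i)+Ru_i\cdot(w_i-w_j)=R\Delta_{ij}.$$
This is the required inequality for $j\notin J_i$. It remains to bound $q(J_i)$.

Fix $i$ and translate the gradients so that $w_i=0$. Write $p=p^{(i)}$, $a_k=\|w_k\|$ and $n_k=w_k/a_k$, with $n_i=0$. Expanding the definitions gives
$$\Delta_{ij}=\sum_k(q_k-p_k)D_{jk}+S_j-r(w_j),\tag{4}$$
where
$$D_{jk}=\|w_j-w_k\|+n_k\cdot(w_j-w_k)\ge0,\qquad S_j=\sum_kp_k\Big(\|w_j-w_k\|+\tfrac12n_k\cdot w_j\Big).$$

**Two bounds on $S_j$.** Since $p$ is feasible in the definition of $r(w_j)$, we have $S_j\ge r(w_j)-\theta a_j/2$.

We also have $S_j\ge\theta a_j/2$, because each parenthesis is at least $a_j/2$. Indeed, if $n_k\cdot w_j\le0$, then $\|w_j-w_k\|\ge a_j$. Otherwise the angle $\varphi$ between $w_j$ and $w_k$ is acute, and the parenthesis is at least $a_j(\sin\varphi+\frac12\cos\varphi)\ge a_j/2$.

Substituting these bounds in (4), every $j\in J_i$ satisfies
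$$\sum_k(q_k-p_k)D_{jk}<\tfrac34\theta a_j\qquad\text{and}\qquad r(w_j)>\tfrac14\theta a_j.\tag{5}$$

**A bound on $D_{jk}$.** Suppose that $0<a_k\le a_j$ and that the angle between $w_j$ and $w_k$ is at most $120^\circ$. If $k\ne j$, consider the triangle $0,w_k,w_j$. Its angle $\varphi'$ at $w_k$ is at least its angle at $w_j$, so $\varphi'\ge30^\circ$. Since $D_{jk}=(1-\cos\varphi')\|w_j-w_k\|$,
$$D_{jk}\ge\tfrac18\|w_j-w_k\|.\tag{6}$$
This also holds for $k=j$.

**Bounding the weight.** Choose $j_1\in J_i$ with the largest norm. Split $J_i$ into the points within angle $120^\circ$ of $w_{j_1}$ and the rest. The rest lie within $60^\circ$ of $-w_{j_1}$, so they are within $120^\circ$ of each other. In each nonempty part $J'$, there is therefore a point $j$ of largest norm such that (6) holds for all $k\in J'$.

Put $M=\sum_{k\in J'}(q_k-p_k)$. If $M\ge\theta$, then $(\theta/M)(q-p)\mathbf 1_{J'}$ is feasible in the definition of $r(w_j)$. By (5) and (6),
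$$\tfrac34\theta a_j>\tfrac18\sum_{k\in J'}(q_k-p_k)\|w_j-w_k\|\ge\frac{M}{8\theta}\,r(w_j)>\frac{Ma_j}{32}.$$
So $M<24\theta$ in all cases. Adding the two parts and the mass of $p$ gives $q(J_i)\le49\theta$. ∎

## 3 Learning with Arbitrary Instance-Dependent Noise

Now the tensors may be large outside $W$, and their singular vectors need not be useful. We replace Algorithm 2 by a random contraction.

> **Algorithm 3: One run for general noise**
>
> Start with $V=\{0\}$ and repeat $T_0$ times:
> 1. Record the hypothesis $h_V$ of Algorithm 1.
> 2. Draw a random center $v$, and draw $j\in[K]$ and $t\in[m]$ uniformly.
>3. Restrict $\widehat T_{v,j,t}$ to $V^\perp$. Contract $t-1$ of its indices with independent standard Gaussian vectors.
> 4. Add the resulting vector to $V$.

### 3.1 Finding a Relevant Direction

**Lemma 3.1.** Let $T$ be a symmetric tensor of order $t$ with $\|T\|_F\le1$. Suppose that its restriction to a subspace $U$ of dimension at most $K$ has Frobenius norm at least $M^{-t/2}$, where $M\ge1$. Let $u=T(g_1,\dots,g_{t-1},\cdot)$ for independent standard Gaussian vectors $g_l$. With probability at least $e^{-7MKt}$,
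$$\|\Pi_Uu\|^2>\frac{\|u\|^2}{2(t+2)M}.$$

*Proof.* First draw the $g_l$ from $\mathcal N(0,M\Pi_U+\Pi_{U^\perp})$ instead. Write $T=\sum_sT_s$, where $T_s$ has exactly $s$ indices in $U$. By symmetry,
$$Y:=\mathbf E\|\Pi_Uu\|^2=\sum_s\frac stM^{s-1}\|T_s\|_F^2\ge\frac1M,$$
$$\mathbf E\|\Pi_{U^\perp}u\|^2=\sum_s\frac{t-s}tM^s\|T_s\|_F^2\le1+tMY .$$
Thus $\mathbf E\|u\|^2\le(t+2)MY$.

Let $E$ be the event in the statement. The complement of $E$ contributes at most $Y/2$ to $\mathbf E\|\Pi_Uu\|^2$. Gaussian hypercontractivity gives $\mathbf E\|\Pi_Uu\|^4\le9^{t-1}Y^2$. By Cauchy–Schwarz, $E$ has probability at least $2\cdot9^{-t}$ under the modified law.

The density of that law with respect to the original one is at most $\exp(\frac12\sum_l\|\Pi_Ug_l\|^2)$. By the chi-squared bound, this is at most $e^{9MKt/2}$ outside an event of modified probability $9^{-t}$. The original probability of $E$ is therefore at least $9^{-t}e^{-9MKt/2}\ge e^{-7MKt}$. ∎

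### 3.2 Proof of Theorem 1.3(b)

Use the parameters of Proposition 2.4, and put
$$M=m(400Km/\lambda)^2,\qquad\Delta=\frac{\rho^2}{2(m+2)M},\qquad T_0=\lceil K/\Delta\rceil+1 .$$
Then $\kappa_t/4\ge M^{-t/2}$ for all $t\in[m]$, and $M,T_0\le\mathrm{poly}(K/\epsilon)$. Take $N=d^m2^{\mathrm{poly}(K/\epsilon)}$ large enough for (1) and Lemma 2.8 in every dimension up to $T_0$.

Suppose that $V$ is not sufficient. With probability at least $\epsilon/(4Km)$, the round selects a moderate center and a pair $(j,t)$ with $\|\eta_{v,j}^{[t]}\|\ge\kappa_t$, and it estimates the tensor to error at most $\kappa_t/2$. Lemma 3.1 then applies to one half of the restricted estimate.

For $u\in V^\perp$, the definition of $U$ gives $\|\Pi_Wu\|\ge\rho\|\Pi_Uu\|$. Hence, with probability at least $p_0=\epsilon e^{-7MKm}/(4Km)$, the round increases $\|\Pi_V\Pi_W\|_F^2$ by at least $\Delta$. This potential never exceeds $K$. A run therefore reaches a sufficient subspace with probability at least $p_0^{T_0}=2^{-\mathrm{poly}(K/\epsilon)}$.

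Perform $Cp_0^{-T_0}$ independent runs. By Lemma 2.8, with probability at least $0.9$ some recorded hypothesis has error at most $600\epsilon$. Every hypothesis satisfies
$$\gamma\Pr[h\ne f]\le\mathbf E[y_{f(x)}-y_{h(x)}]\le\Pr[h\ne f].$$
Using fresh examples, estimate $\mathbf E[y_{h(x)}]$ to within $\epsilon$ for every recorded hypothesis, and return the maximizer. Its error is at most $602\epsilon/\gamma$. Since $\lambda\le\gamma$, rescaling $\epsilon$ by $\lambda/602$ proves the theorem. ∎

## 4 Applications to Concrete Noise Models

### 4.1 Bounds on the Ambiguity

**Lemma 4.1.**

1. Suppose that $\eta_{f(x)}(x)\ge\alpha$ and $\|\eta(x)\|_1\le s$ for all $x$, where $s\ge1$. Then the ambiguity is at most $2s/\alpha$ at any resolution $\lambda\le1/(2K)$.
2. Suppose that the noise is class-conditional and that $H$ has at most $k$ singular values below $\varsigma$. Then the ambiguity is at most $2k+3$ at any resolution $\lambda\le\varsigma/(2K^2)$.

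*Proof.* Take any $\mu_1,\dots,\mu_K$ whose average labels are within $\lambda$ of $a$. We must bound $\sum_i\mu_i(f=i)$.

For the first part, $\alpha\,\mu_i(f=i)\le\mathbf E_{\mu_i}\eta_i\le\mathbf E_{\mu_1}\eta_i+2\lambda$. Summing over $i$ gives the bound $(s+1)/\alpha$.

For the second part, let $P_{ij}=\mu_i(f=j)$, and let $P_i$ be row $i$ of $P$. Let $\Pi$ project onto the left singular vectors of $H$ with singular value at least $\varsigma$. Since $\|(P_i-P_1)H\|_\infty\le2\lambda$,
$$\|(P_i-P_1)\Pi\|_1\le2\lambda K/\varsigma\le1/K .$$
Subtracting these rows from $P$ leaves a matrix of rank at most $k+1$ whose rows have $\ell_1$ norm at most $2$. Its eigenvalues have modulus at most $2$. Hence $\operatorname{tr}P\le2(k+1)+1$. ∎

Single labels have $s=1$, and we may always take $\alpha=\gamma$. Partial labels have $\alpha=1$. This gives the upper bounds in Table 1.

### 4.2 Polynomial Time for a Fixed Number of Classes

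We use three published facts about a log-concave probability measure $\mu$ on $\mathbb R^n$.

- Its density at its barycenter is at least $e^{-n}$ times its maximum density [Fra97].
- A nonnegative affine function $\ell$ satisfies $\mu(\ell>s\,\mathbf E_\mu\ell)\le Ce^{-s/C}$ [Bor74].
- A polynomial $Q$ of degree at most $D$ satisfies $\|Q\|_{L^2(\mu)}\le C^D\|Q\|_{L^1(\mu)}$. If $Q\ne0$, it also satisfies $\mu(|Q|\le s\|Q\|_{L^2(\mu)})\le CDs^{1/D}$ [CW01].

**Lemma 4.2.** Let $\mu$ be the standard Gaussian conditioned on a full-dimensional convex set $S\subseteq\mathbb R^n$. Let $\ell$ be affine and nonnegative on $S$, with $a=\mathbf E_\mu\ell>0$. Let $Q\ge0$ be a polynomial of degree at most $D$, where $D\ge1$. For $\delta\le1/(16nD^2)$,
$$\int_{\ell\notin[\delta a,\,a/\delta]}Q\,d\mu\le\big(64nD^2\delta+C^De^{-1/(C\delta)}\big)\int Q\,d\mu .$$

*Proof.* The part where $\ell>a/\delta$ is bounded by Cauchy–Schwarz and the last two facts.

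For the part where $\ell<\delta a$, use polar coordinates about the barycenter. On a ray that never leaves $S$, we have $\ell\ge a$. Parametrize any other ray by $s\in[0,1]$, with $s=1$ at the boundary. Then $\ell<\delta a$ requires $s>1-\delta$.

Markov's polynomial inequality bounds the maximum of $Q$ on $[1-1/(2n),1]$ by $4D^2$ times its average there. With $I=[1-1/(2n),1-\delta]$, this gives
$$\int_{1-\delta}^1Q\,ds\le16nD^2\delta\int_IQ\,ds .$$
Let $\phi(s)$ be the density along the ray. For $s\in I$ and $s'\in[1-\delta,1]$, log-concavity and the first fact give $\phi(s)\ge e^{-1/2}\phi(s')$. Also $s^{n-1}\ge1/2$. So the polar weight $s^{n-1}\phi(s)$ is at most four times larger at $s'$ than at $s$. Integrating over rays proves the lemma. ∎

**Proposition 4.3.** There is $D=O(K^2\log^2K)$ with the following property. Let $S_i$ be the cells of positive measure of a $K$-class MLC on a space of dimension between $1$ and $K$. For $g=\sum_ia_i\mathbf 1_{S_i}$ and every $i$,
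$$\|g^{[\le D]}\|\ge|a_i|\,(\mathcal N(S_i)/K)^{O(D)}.$$

*Proof.* Let $\ell_{ij}$ be the difference between the scores of $i$ and $j$, and let $e_{ij}=\mathbf E[\ell_{ij}\mid S_i]>0$. Put $\delta=K^{-C}$ and
$$Q_{ij}=\prod_s(s+\ell_{ij})^{2\lceil\ln(10K)\rceil}.$$
The product runs over the powers of two in $[\delta e_{ij},e_{ij}/\delta]\cup[\delta e_{ji},e_{ji}/\delta]$.

If $\ell_{ij}\in[\delta e_{ij},e_{ij}/\delta]$, then $|s-\ell_{ij}|/(s+\ell_{ij})$ is at most $1$ for every $s$ and at most $1/3$ for some $s$. In that range, $Q_{ji}\le Q_{ij}/(10K)$. Define
$$Q=\prod_{j<k}(Q_{jk}+Q_{kj}),\qquad P_i=Q\prod_{j\ne i}\frac{Q_{ij}}{Q_{ij}+Q_{ji}}.$$
These are nonnegative polynomials of degree at most $D=O(K^2\log K\log(1/\delta))$. Expand $Q$ as a sum over tournaments. Then $P_i$ collects the tournaments in which $i$ beats every other class, so $\sum_iP_i\le Q$.

Whenever all the $\ell_{ij}$ lie in their ranges, $P_i\ge0.9Q$. For large $C$, the factor in Lemma 4.2 is at most $1/(10K)$. Therefore
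$$\int_{S_i}P_i\,d\mathcal N\ge\tfrac34\int_{S_i}Q\,d\mathcal N .$$
For $P=\sum_i\operatorname{sign}(a_i)P_i$, we have $|P|\le Q$ and
$$\|g^{[\le D]}\|\,\|Q\|\ge\mathbf E[gP]\ge\sum_i|a_i|\int_{S_i}(2P_i-Q)\,d\mathcal N\ge\tfrac12\sum_i|a_i|\int_{S_i}Q\,d\mathcal N .$$
With $p=\mathcal N(S_i)$, the anticoncentration bound gives $\int_{S_i}Q\,d\mathcal N\ge\frac p2\big(p/(2CD)\big)^D\|Q\|$. ∎

*Proof of Theorem 1.4.* We may assume $\epsilon\le\gamma/100$. Put $\kappa_0=\gamma(\epsilon/K)^{CD}$. Choose $\rho=\kappa_0^{O(1)}$ so that Lemma 2.6 holds with $R=\sigma_0=1$ and $\zeta=\kappa_0^2$. Consider a center that satisfies this lemma and whose window is not pure.

Two classes $i\ne i'$ of $f_v$ then have measure at least $\epsilon/K$. The gap condition gives
$$(H_{ii}-H_{i'i})+(H_{i'i'}-H_{ii'})\ge2\gamma .$$
So $|H_{ij}-H_{i'j}|\ge\gamma$ for some $j$. The centered function $g=H_{f_v,j}-\mathbf EH_{f_v,j}$ has magnitude at least $\gamma/2$ on one of the two cells. By Proposition 4.3, $\|g^{[t]}\|\ge2\kappa_0$ for some $t\in[D]$.

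Since $\|\eta_{v,j}-H_{f_v,j}\|\le\sqrt\zeta=\kappa_0$, the labels are detectable with $m=D$ and every $\kappa_t=\kappa_0$. Proposition 2.9 completes the proof. ∎

## 5 Statistical Query Lower Bounds

An SQ algorithm submits functions of an example with values in $[-1,1]$. It receives their expectations up to an additive tolerance $\tau$. We combine the sectors of [DIKZ25] with a different circulant matrix, and use the standard correlation argument [FGRVX17].

*Proof of Theorem 1.5.* Let $f_0:\mathbb R^2\to\mathbb Z_n$ divide the plane into $n$ equal sectors. This is an MLC, and we leave the other $K-n$ classes empty. Put $r=\lfloor(n-4)/8\rfloor$ and
$$D_j=\frac1n\sum_{|k|\le r}e^{2\pi\mathrm ijk/n},\qquad a_j=\mathbf 1[j=0]-D_j .$$
Then $|D_j|\le1/4$. The discrete Fourier transform of $a$ is zero at frequencies $|k|\le r$ and is one elsewhere.

For the first model, let $H_{ij}=(1+a_{j-i})/n$, extended by the identity on the empty classes. This matrix is stochastic and has the stated diagonal and gap. It is symmetric, $2r$ of its eigenvalues are zero, and the others are $1/n$ or $1$.

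For the second model, a point of class $i$ receives the set $\mathbb Z_n\setminus\{j\}$ with probability $(1-a_{j-i}/a_0)/n$. This probability is zero for $j=i$ and at least $2/(3n)$ otherwise.

Let the target be $f_0(F^\top x)$, where $F$ is a uniformly random orthonormal $d\times2$ frame. Let $\mathcal D_0$ be the law in which $x$ is Gaussian and $j\in\mathbb Z_n$ is independent and uniform. In both models, the density of $(x,j)$ with respect to $\mathcal D_0$ is $1+g_F$, with $|g_F|\le1$.

For each $j$, the angular Fourier coefficients of $g_F$ vanish at frequencies $|k|\le r$. So $g_F$ is orthogonal to all polynomials of degree at most $r$. Expanding in Hermite polynomials, as in [DKPZ21, Lemma 2.3], gives
$$|\mathbf E_{\mathcal D_0}[g_Fg_{F'}]|\le\|F^\top F'\|_{\mathrm{op}}^{\,r+1}.$$
For fixed $F'$, concentration on the sphere gives $\Pr[\|F^\top F'\|_{\mathrm{op}}>d^{-1/4}]\le8e^{-\sqrt d/8}$.

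Put $\tau^2=2d^{-(r+1)/4}$ and fix a query $\phi$. Let $E$ be the set of frames with $\mathbf E_{\mathcal D_0}[\phi g_F]>\tau$, and let $p$ be its measure. By Cauchy–Schwarz,
$$p^2\tau^2\le\Big\|\int_Eg_F\,dF\Big\|_{L^2(\mathcal D_0)}^2\le p^2d^{-(r+1)/4}+8p\,e^{-\sqrt d/8}.$$
Since $r\le d^{1/3}$, we obtain $p\le e^{-\Omega(\sqrt d)}$. The same holds for $-\phi$.

For a small constant $c>0$, the oracle can therefore answer $2^{c\sqrt d}$ adaptive queries according to $\mathcal D_0$, except with probability $o(1)$ over $F$. The hypothesis produced from these answers is independent of $F$. By rotational symmetry, its expected agreement with the target is $1/n$. Its agreement is at least $1/2$ with probability at most $2/n\le1/6$, so the algorithm cannot succeed with probability $2/3$. ∎
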